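# Even deployment of a large, highly unreliable sensor network is suboptimal in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $n$ sensors is deployed, a uniformly random set of $k$ of them reports, and the cost is the expected covering radius of that set. On a circle, equal spacing is known to be optimal for all $n$ and $k$. We show that this fails in every dimension $d\ge2$. On the flat torus, for all large $k$, sensors drawn from a striped density outperform uniformly drawn sensors by a relative amount of order $1/\log k$. When $n\gg k(\log k)^{d-1}$, they also outperform the regular grid. For large $k$, uniform drawing is likewise suboptimal on every closed Riemannian manifold of dimension at least two. For the probability of covering the torus at a given radius, we prove more: for large $k$, every density lying between fixed positive bounds can be improved, unless its coverage probability is near 0 or 1. The proofs use density waves that are almost invisible to the sensing disks but visible to their boundaries.

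## 1. Introduction

A designer who knows that most sensors will fail to report can spread them evenly or group them. Cortés [1] studied this choice on a segment. He proved that clusters of co-located agents are optimal for several numbers of successful transmissions, and conjectured that clustering is optimal in general, also in higher dimensions.

Later work suggests that the clusters are a boundary effect. Frasca, Garin, Gerencsér and Hendrickx [2] proved that, once the segment is closed into a circle, equal spacing is exactly optimal at every loss rate. It is then natural to expect even deployment to be optimal in any environment whose points are all alike. We show that this expectation is wrong in dimension two and higher. Under heavy losses it pays to bunch the agents, even on a flat torus.

*Literature review.* The theorem for the circle is [2, Proposition 1 and Remark 1]. It rests on convexity properties special to dimension one, and [2] leaves higher dimensions as an open direction. Coverage by uniform random points was studied by Flatto and Newman [3], and its Gumbel limit law is due to Hall [4] and Janson [5]. Our count of uncovered regions through their corners follows their approach. Leading-order results for more general spaces and densities appear in [6, 7]. At that order, the uniform density cannot be improved. Aldous [8] asks for the best seed distribution in a related growth model and gives bounds that match up to a logarithmic factor. The existence of plane waves that integrate to zero over all balls of one radius is classical in connection with the Pompeiu problem [9]. We know of no earlier use of such waves to improve random coverage.

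*Statement of contributions.* We work on the flat torus of dimension $d\ge2$, as $k\to\infty$.

1. A striped density has smaller expected covering radius than the uniform density, by a relative amount of order $1/\log k$. It also beats every configuration that is even in the sense of Definition 3.1, which includes regular grids with $n\gg k(\log k)^{d-1}$ agents (Theorem 5.2). The dimension enters through the inequality $d^2>\pi^2/6$. The comparison with the uniform density extends to spheres and all closed manifolds (Corollary 5.4).
2. For the coverage probability, the instability is not special to the uniform density. Suppose a density with values in $[1/M,M]$ covers with probability $\alpha$. Then another density covers with probability at least $\alpha^{1-c}-o(1)$, where $c=c(d,M)>0$ (Theorem 5.5). Thus, while the optimal probability stays away from 0 and 1, optimal deployments must have unbounded contrast.

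To put these gains in scale, we also determine the optimal cost to leading order, apart from critical loss rates (Proposition 5.1). We do not identify the minimizers, and we do not decide whether they consist of exactly co-located clusters as conjectured in [1].

*Organization.* Section 2 collects the tools and Section 3 defines the problem. Section 4 approximates the law of the covering radius and computes its response to a density wave. Section 5 proves the main results, and Section 6 discusses what remains open.

## 2. Preliminaries

Throughout, $d\ge2$, $B(x,r)$ is an open ball, $\omega$ is the volume of the unit ball, and $\gamma$ is Euler's constant. Limits are taken as $k\to\infty$ unless stated otherwise. Positive constants $c,C$ may depend on $d$ and on other fixed parameters, but never on $k$.

### 2.1. Spherical means

Let $\Omega(s)$ be the average of $\cos(s\langle e_1,\theta\rangle)$ over unit vectors $\theta\in\mathbb R^d$. In terms of Bessel functions,
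$$\Omega(s)=\Gamma(d/2)(2/s)^{d/2-1}J_{d/2-1}(s).$$
Hence $|\Omega(s)|\le\min\{1,Cs^{-(d-1)/2}\}$. Let $\mathcal Z$ be the set of positive zeros of $J_{d/2}$, which is unbounded. We have $(s^{d/2}J_{d/2})'=s^{d/2}J_{d/2-1}$, and $J_{d/2-1}(s)^2+J_{d/2}(s)^2\sim 2/(\pi s)$ as $s\to\infty$, see [10]. Therefore
$$\int_0^z s^{d-1}\Omega(s)\,ds=0\quad(z\in\mathcal Z),\qquad \Omega(z)^2\ge cz^{-(d-1)}\quad(z\in\mathcal Z\text{ large}).\tag{1}$$

### 2.2. Poisson approximation

We use the Mecke formula [11]. For a Poisson process $\Pi$, the expected sum of a nonnegative function over $d$-tuples of distinct points equals the integral, against the $d$-fold intensity measure, of its expectation with the tuple added to $\Pi$. We also use the following form of the Chen–Stein bound.

**Lemma 2.1** ([12, Theorem 1]). *Let $(I_A)$ be finitely many indicators. Suppose each index $A$ has a set of neighbors $A'\sim A$, including itself, such that $I_A$ is independent of the family indexed by its non-neighbors. Then*
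$$\Big|\mathbb P\Big(\sum_A I_A=0\Big)-e^{-\sum_A\mathbb EI_A}\Big|\le\sum_{A\sim A'}\mathbb EI_A\,\mathbb EI_{A'}+\sum_{A\sim A',\,A\ne A'}\mathbb E[I_AI_{A'}].$$

Finally, the Gumbel density $e^{-t}\exp(-e^{-t})$ has mean $\gamma$ and variance $\pi^2/6$.

## 3. Problem statement

To exclude boundary effects, let $Q=\mathbb R^d/\mathbb Z^d$. The covering radius of a finite set $X\subset Q$ is $\max_{x\in Q}\operatorname{dist}(x,X)$. We set it equal to the diameter of $Q$ if $X$ is empty.

Given a configuration $P\in Q^n$, let $R_{n,k}(P)$ be the covering radius of $k$ agents chosen uniformly without replacement. We consider
$$\mathcal H_{n,k}(P)=\mathbb E R_{n,k}(P),\qquad \mathcal C_{n,k}(P,r)=\mathbb P(R_{n,k}(P)<r).$$
The first is the objective of [1]. The second is the probability that the reporting agents cover $Q$ with sensing radius $r$.

For a probability density $f$, let $R_k(f)$ be the covering radius of $k$ independent points with density $f$. If all $n$ agents are drawn independently from $f$, so are the $k$ that report. Hence, for every $n\ge k$,
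$$\min_P\mathcal H_{n,k}(P)\le\mathbb ER_k(f),\qquad \max_P\mathcal C_{n,k}(P,r)\ge\mathbb P(R_k(f)<r).\tag{2}$$

**Definition 3.1.** A sequence of configurations $P_k\in Q^n$, with $n=n(k)\ge k$, has *contrast at most $M$* if there are probability densities $f_k$ with values in $[1/M,M]$ such that a point with density $f_k$ can be coupled with a uniformly chosen agent of $P_k$ at distance at most
$$\Delta_k=o\big(k^{-1/d}(\log k)^{1/d-1}\big).$$
The sequence is *even* if this holds with $f_k=1$.

**Remark 3.2.** The balls of radius $\Delta_k$ around the agents must cover $Q$. The definition therefore forces $n/(k(\log k)^{d-1})\to\infty$, which is a regime of heavy losses. Conversely, cubic grids are even throughout this regime. •

## 4. Analysis of the objective function

Fix $M,b\ge1$. In this section, $f$ is any measurable function on $Q$ and $r$ is any radius such that
$$1/M\le f\le M,\qquad b^{-1}\log k\le \ell\le b\log k,\qquad\text{where }\ell=k\omega r^d.\tag{3}$$
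All estimates are uniform under (3). In particular, $f$ may depend on $k$ and need not be continuous or have integral one. Let $\Pi$ be a Poisson process with intensity $kf$, and let $\widetilde R(f)$ be its covering radius.

### 4.1. Distributional properties

For a unit vector $e$, let $\Theta_e$ be the set of bases $\theta=(\theta_1,\dots,\theta_d)$ of unit vectors in which $-e$ has strictly positive coordinates. Let $\nu_e$ be the probability measure on $\Theta_e$ proportional to $|\det\theta|\,d\theta$, where $d\theta$ is the product of surface measures. Let $\nu$ be the average of $\nu_e$ over uniform $e$. This measure is invariant under rotations and under permutations of the $\theta_i$. Define
$$a_d=\frac1{d!\,\omega^{d-1}}\int_{\Theta_e}|\det\theta|\,d\theta,\qquad u_f(x,r)=k\int_{B(x,r)}f,$$
$$\Phi_f(r)=a_dk\ell^{d-1}\int_Q\Big(\int\prod_{i=1}^df(x+r\theta_i)\,d\nu\Big)e^{-u_f(x,r)}\,dx.\tag{4}$$
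The next result shows that $\Phi_f(r)$ plays the role of the expected number of uncovered regions.

**Proposition 4.1.** *Under (3), for large $k$:*

*(i) $\mathbb P(\widetilde R(f)\ge r)\le\Phi_f(r)+O(k^{-2})$;*

*(ii) $\mathbb P(\widetilde R(f)<r)\le e^{-c\Phi_f(r)}$;*

*(iii) $\mathbb P(\widetilde R(f)<r)=e^{-\Phi_f(r)}+o(1)$;*

*(iv) $\mathbb P(r\le\widetilde R(f)<r+\Delta)=o(1)$ if $0\le\Delta=o(r/\log k)$.*

*Proof.* Let $U=\{x:\operatorname{dist}(x,\Pi)\ge r\}$, so that $\widetilde R(f)\ge r$ exactly when $U\neq\emptyset$. Fix $e$. Call $x\in U$ a *corner* if $x+r\theta_1,\dots,x+r\theta_d\in\Pi$ for some $\theta\in\Theta_e$.

The map $(x,\theta)\mapsto(x+r\theta_i)_{i\le d}$ has Jacobian $r^{d(d-1)}|\det\theta|$. By the Mecke formula, the expected number $\Phi^e$ of corners is given by (4) with $\nu_e$ in place of $\nu$. Moreover, given a corner $(x,\theta)$, the remaining points form a Poisson process of intensity $kf$ outside $B(x,r)$. The average of $\Phi^e$ over $e$ is $\Phi=\Phi_f(r)$, and $M^{-2d}\Phi\le\Phi^e\le M^{2d}\Phi$.

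Partition $Q$ into equal cubes with diameter in $[r/2,r)$. There are $O(k)$ of them.

*Step 1) Except on an event of probability $O(k^{-2})$, a nonempty $U$ has a corner.* Suppose a component of $U$ has diameter at least $3Jr$. It then has points at distances $0,3r,\dots,3Jr$ from one of its points. The $J+1$ cubes containing them are distinct and contain no point of $\Pi$. This has probability at most $C_Jk\,e^{-cJ\ell}$, which is $O(k^{-2})$ for a large constant $J$.

Otherwise every component lifts to a compact subset of $\mathbb R^d$. Let $x$ minimize $\langle e,\cdot\rangle$ on one of them, and let $x+r\theta_i$ be the points of $\Pi$ at distance $r$ from $x$. Almost surely there are at most $d$ such points. If $v\ne0$ satisfies $\langle v,\theta_i\rangle\le0$ for all $i$, then $x+tv$ is an interior point of the component for small $t>0$. Minimality gives $\langle e,v\rangle>0$. Since this cannot hold for both $v$ and $-v$, the $\theta_i$ form a basis. Taking for $v$ the negatives of the dual basis vectors shows that $\theta\in\Theta_e$. So $x$ is a corner. Markov's inequality, averaged over $e$, gives (i).

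*Step 2) Most corners are isolated.* Call a corner *crowded* if another corner lies within distance $4r$. We claim that the expected number of crowded corners is $o(\Phi)$. Put $\delta=\ell^{-1/2}$.

Call a corner *sharp* if $\langle e,v\rangle>0$ for every unit vector $v$ with $\max_i\langle v,\theta_i\rangle\le\delta$. By compactness, each $\theta\in\Theta_e$ has this property for small enough $\delta$. The expected number of corners that are not sharp is therefore $o(\Phi)$.

If $x$ is a corner and $y\in U$, then $\langle y-x,\theta_i\rangle\le|y-x|^2/(2r)$. Hence, if $x$ is sharp and $0<|y-x|\le2\delta r$, we have $\langle e,y-x\rangle>0$. By symmetry, two sharp corners are more than $2\delta r$ apart.

Call a corner $x$ *confined* if $U$ has no point $y$ with $\delta r\le|y-x|\le4r$. For $y$ in this range, put $\rho=|y-x|$ and consider the points $y+sv$ with
$$|v|=1,\qquad \langle v,y-x\rangle\ge\rho/2,\qquad r-\rho/8\le s\le r-\rho/16 .$$
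They lie outside $B(x,r)$ and fill a volume of at least $cr^{d-1}\rho$. A point of $\Pi$ among them makes $B(y,\rho/16)$ disjoint from $U$. Each dyadic range of $\rho$ is covered by $O(1)$ such balls. A given corner thus fails to be confined with probability at most $C\sum_{i\ge0}e^{-c2^i\delta\ell}=o(1)$.

A crowded corner that is sharp and confined lies within $\delta r$ of a corner that is not sharp. Each corner of the latter kind has at most one sharp corner within $\delta r$. This proves the claim.

*Step 3) Proof of (ii) and (iii).* Let $I_A$ indicate that the cube $A$ contains a corner. It depends only on the points of $\Pi$ within distance $r$ of $A$. Call two cubes neighbors if their distance is at most $2r$. Each cube has $O(1)$ neighbors, and $\mathbb EI_A\le C\ell^de^{-\ell/M}=o(1)$. Step 2 gives
$$\sum_A\mathbb EI_A=(1-o(1))\Phi^e,\qquad \sum_{A\sim A',\,A\neq A'}\mathbb E[I_AI_{A'}]=o(\Phi).$$

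Split the cubes into $O(1)$ classes of pairwise non-neighbors. Within a class the indicators are independent, and some class has $\sum\mathbb EI_A\ge c\Phi$. This gives (ii).

If $\Phi$ is bounded, Lemma 2.1 and Step 1 give $\mathbb P(U=\emptyset)=e^{-\Phi^e}+o(1)$, uniformly in $e$. The numbers $\Phi^e$ are then within $o(1)$ of one another, and hence of their average $\Phi$. If $\Phi$ is large, both sides of (iii) are small by (ii). This proves (iii).

*Step 4) Proof of (iv).* Since $u_f(x,r+\Delta)-u_f(x,r)=o(1)$, we have $\Phi_f(r+\Delta)\ge c\Phi$. By (ii), we may assume that $\Phi$ is bounded.

Given a corner $(x,\theta)$, let $w$ solve $\langle w,\theta_i\rangle=-1$ for all $i$. The point $x+\Delta w$ is at distance at least $r+\Delta$ from each $x+r\theta_i$. So $\widetilde R(f)\ge r+\Delta$ unless another point of $\Pi$ lies in $B(x,r+\Delta(1+|w|))\setminus B(x,r)$. For fixed $\theta$ this has probability $o(1)$, uniformly in $x$. By dominated convergence, the expected number of corners for which it happens is $o(\Phi)$. Step 1 completes the proof. □

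To pass to expectations, define $L$ and $r(t)$ by
$$L=\log k+(d-1)\log\log k+\log a_d,\qquad k\omega\, r(t)^d=L+t.$$
For the uniform density, (4) becomes
$$\Phi_1(r(t))=\Big(\frac{L+t}{\log k}\Big)^{d-1}e^{-t}.\tag{5}$$

**Lemma 4.2.** *Let $1/M\le f_k\le M$. Suppose that $\Phi_{f_k}(r(t))\to\phi(t)$ for every $t$, and that*
$$ce^{-t-|t|/2}\le\Phi_{f_k}(r(t))\le Ce^{-t+|t|/2}\qquad\text{for }-L/2\le t\le10L.\tag{6}$$
*Then $\widetilde R(f_k)\in[r(-L/2),r(10L)]$ with probability $1-O(k^{-2})$, and*
$$k\omega\big(\mathbb E\widetilde R(f_k)\big)^d=L+\int_{\mathbb R}\big(\mathbf 1_{t>0}-e^{-\phi(t)}\big)\,dt+o(1).$$

*Proof.* The first claim follows from (6) and Proposition 4.1(i), (ii). Consequently,
$$\mathbb E\widetilde R(f_k)-r(0)=\int_{-L/2}^{10L}\Big(\mathbf 1_{t>0}-\mathbb P\big(\widetilde R(f_k)<r(t)\big)\Big)r'(t)\,dt+O(k^{-2}).\tag{7}$$
On this range, $d\,L\,r'(t)/r(0)$ is bounded and tends to 1 pointwise. The same two estimates bound the bracket in absolute value by $Ce^{-|t|/2}+O(k^{-2})$. By Proposition 4.1(iii) and dominated convergence, the right side of (7) is $r(0)/(dL)$ times the stated integral, plus $o(r(0)/L)$. Taking $d$th powers gives the result. □

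### 4.2. Comparison properties

The following result connects the Poisson model with the problems of Section 3.

**Lemma 4.3.**

*(i) If $\varepsilon=o(1/\log k)$, then $\Phi_{(1+\varepsilon)f}(r)=(1+o(1))\Phi_f(r)$ under (3).*

*(ii) For a probability density $f$ and $\varepsilon=k^{-1/3}$, there is a coupling in which, with probability $1-O(k^{-2})$,*
$$\widetilde R((1+\varepsilon)f)\le R_k(f)\le\widetilde R((1-\varepsilon)f).$$

*(iii) For $P_k,f_k,\Delta_k$ as in Definition 3.1, there are $\varepsilon=o(1/\log k)$ and a coupling in which, with probability $1-O(k^{-2})$,*
$$R_{n,k}(P_k)\ge\widetilde R((1+\varepsilon)f_k)-\Delta_k.$$

*Proof.* Part (i) follows from (4), since $u_f=O(\log k)$. For (ii), take all three samples as initial segments of one independent sequence, and apply the Chernoff bound to the Poisson sample sizes.

For (iii), put $\varepsilon=2k/n+2k^{-1/3}$, which is $o(1/\log k)$ by Remark 3.2. Use the coupling of Definition 3.1 to send each Poisson point to an agent within distance $\Delta_k$. The agents are hit independently, each with probability $1-e^{-k(1+\varepsilon)/n}$. The number hit is binomial with mean at least $k+k^{2/3}$, so it is at least $k$ with probability $1-O(k^{-2})$. On that event, choose the reporting agents uniformly among those hit, and otherwise uniformly among all agents. By symmetry they form a uniform $k$-subset, and the inequality follows. □

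### 4.3. Response to a density wave

A perturbation of $f$ enters (4) through the ball and through $d$ points of its boundary. We first control the interaction between two boundary points. Set
$$\chi(z)=\int\Omega(z|\theta_1-\theta_2|)\,d\nu .$$

**Lemma 4.4.** *Under $\nu$, the angle $a$ between $\theta_1$ and $\theta_2$ is independent of $(\theta_3,\dots,\theta_d)$, with density proportional to $a\sin^{d-1}a$ on $(0,\pi)$. Moreover, $\chi(z)=O(z^{-d+1/2})$. In particular,*
$$\chi(z)/\Omega(z)^2\to0\qquad\text{as }z\to\infty\text{ in }\mathcal Z.\tag{8}$$

*Proof.* The density of $\nu$ is proportional to $|\det\theta|$ times the solid angle of the cone generated by $\theta$. Describe $(\theta_1,\theta_2)$ by the oriented plane $E$ that they span, the position of $\theta_1$ on the unit circle of $E$, and the angle $a$. Under uniform measure these are independent, and $a$ has density proportional to $\sin^{d-2}a$.

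The factor $|\det\theta|$ is $\sin a$ times a function of $(E,\theta_3,\dots,\theta_d)$. A vector $y+\sum_{i\ge3}\lambda_i\theta_i$ with $y\in E$ lies in the open cone exactly when all $\lambda_i>0$ and $y$ lies in the sector between $\theta_1$ and $\theta_2$. Averaged over the position of $\theta_1$, the last condition has probability $a/(2\pi)$. This proves the first assertion.

Since $|\theta_1-\theta_2|=2\sin(a/2)$, the vector $y=\theta_1-\theta_2$ has the radial density
$$h(y)=C\arcsin(|y|/2)\,(4-|y|^2)^{(d-2)/2},\qquad|y|<2,$$
and $\chi(z)=\int h(y)\Omega(z|y|)\,dy$. Split $h$ smoothly into radial pieces on which either $2-|y|$ or $|y|$ is comparable to a dyadic $\delta\le1$.

The function $\Omega(z|y|)$ is an eigenfunction of the Laplacian with eigenvalue $-z^2$. Move either 0 or $d$ powers of the Laplacian onto each piece. A piece near $|y|=2$ has $m$th derivatives $O(\delta^{(d-2)/2-m})$ and support of volume $O(\delta)$, so it contributes
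$$O\big(z^{-(d-1)/2}\delta^{d/2}\min\{1,(\delta z)^{-2d}\}\big).$$
A piece near the origin contributes $O(\delta^{d+1}\min\{1,(\delta z)^{-2d}\})$. Summing over $\delta$ gives $O(z^{-d+1/2})$, and (8) follows from (1). □

Fix $z\in\mathcal Z$ and a *tuning radius* $\rho$ in the range (3). Given a unit vector $v$ and a phase $\varphi$, let $\xi$ be a point of $2\pi\mathbb Z^d$ nearest to $zv/\rho$, and put
$$\psi(x)=\cos(\langle\xi,x\rangle+\varphi),\qquad \tau=k\omega(r^d-\rho^d).$$
For large $k$ we have $\xi\neq0$, so $\int_Q\psi=0$. For $m=0,1,2$, write
$$G_m(x)=\int\prod_{i>m}f(x+r\theta_i)\,d\nu.$$

**Proposition 4.5.** *Under (3), $|u_\psi(x,r)|\le|\tau|+o(1)$. Let $0\le\eta\le1/(4M)$, and let $v,\varphi$ be independent and uniform. For bounded $\tau$,*
$$\mathbb E\,\Phi_{f+\eta\psi}(r)=(1+o(1))\,a_dk\ell^{d-1}\int_QF(x)\,e^{-u_f(x,r)}\,dx,\tag{9}$$
*where $F$, defined in (11) below, satisfies for every $\tau$*
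$$F=G_0+\frac{\eta^2}4\Big(\Omega(z)^2\big(\tau^2G_0-2d\tau G_1\big)+d(d-1)\chi(z)G_2\Big)+O(\eta^3e^{|\tau|/2}).\tag{10}$$
*The last implied constant depends only on $d$ and $M$. If $f=1$, then (9) holds for each $v$ and $\varphi$, without the expectation.*

*Proof.* The mean of $\psi$ over the sphere of radius $s$ about $x$ is $\psi(x)\Omega(|\xi|s)$. By (1), the integral of $\psi$ over any ball of radius $\rho'=z/|\xi|$ vanishes. Therefore
$$u_\psi(x,r)=\psi(x)\int_{\rho'}^r\Omega(|\xi|s)\,(k\omega s^d)'\,ds .$$
Here $\rho'=\rho(1+O(\rho))$, so $k\omega(r^d-\rho'^d)=\tau+o(1)$. Since $|\Omega|\le1$, the first claim follows.

If $\tau$ is bounded, then $r/\rho\to1$. With $\varphi'=\langle\xi,x\rangle+\varphi$, we obtain
$$u_\psi(x,r)=\Omega(z)\tau\cos\varphi'+o(1),\qquad \psi(x+r\theta_i)=\cos(\varphi'+z\langle v,\theta_i\rangle)+o(1).$$
The phase $\varphi'$ is uniform and independent of $v$. Substituting in (4) gives (9) with
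$$F(x)=\mathbb E\int\prod_{i=1}^d\Big(f(x+r\theta_i)+\eta\cos(\varphi'+z\langle v,\theta_i\rangle)\Big)\,e^{-\eta\Omega(z)\tau\cos\varphi'}\,d\nu.\tag{11}$$

Expand (11) in $\eta$. The linear term has mean zero. For the quadratic term, write $Y_0=\cos\varphi'$ and $Y_i=\cos(\varphi'+z\langle v,\theta_i\rangle)$. Then
$$\mathbb EY_0^2=\tfrac12,\qquad \mathbb E[Y_0Y_i]=\tfrac12\Omega(z),\qquad \mathbb E[Y_1Y_2]=\tfrac12\Omega(z|\theta_1-\theta_2|).$$
By the independence in Lemma 4.4, each of the $\binom d2$ pairs of boundary points contributes $\frac12\eta^2\chi(z)G_2$. The third derivative in $\eta$ is at most $C(1+|\tau|)^3e^{|\tau|/4}$. This proves (10).

If $f=1$, integration over $x$ already makes $\varphi'$ uniform, and the rotation invariance of $\nu$ makes the average over $v$ unnecessary. □

## 5. Suboptimality of even deployment configurations

### 5.1. Performance bounds

We first find the leading order of the optimal cost. For $k<n$, define
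$$q=1-\frac kn,\qquad s=\frac{\log k}{\log(1/q)},$$
so that $q^s=1/k$. Let $\vartheta_m$ be the least density of an $m$-fold covering of $\mathbb R^d$ by equal balls, see e.g. [13]. Equivalently, the least number of balls of radius $r$ that cover $Q$ at least $m$ times is asymptotic to $\vartheta_m/(\omega r^d)$ as $r\to0$.

**Proposition 5.1.** *Let $n=n(k)>k$ satisfy $\liminf s>1$, and write $V=n\omega(\min_P\mathcal H_{n,k}(P))^d$.*

*(i) For large $k$, $V\ge s\,(1-9\log\log k/\log k)$.*

*(ii) If $s\to\infty$, then $V/s\to1$.*

*(iii) If $s$ tends to a finite noninteger $\sigma$, then $V\to\vartheta_{\lceil\sigma\rceil}$.*

*Proof.* A given set of $j$ agents is *silent*, meaning that none of them reports, with probability
$$\prod_{i<j}\frac{n-k-i}{n-i}=q^j\prod_{i<j}\Big(1-\frac{ik}{(n-k)(n-i)}\Big)\le q^j.$$
For $j\le s$ this is $(1-o(1))q^j$. To see this, use $s\le n\log k/k$ when $k\le n/2$. When $k>n/2$, use $s\le\log_2k$ and $n-k\ge k^{1-1/s}$.

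The factors in the product decrease with $i$, so the silences of disjoint sets are negatively correlated. By Chebyshev's inequality, if a family of disjoint balls of radius $r$ contains on average $\mu$ silent balls, then
$$\mathcal H_{n,k}(P)\ge r(1-1/\mu).\tag{12}$$

For (i), put $\varepsilon=4\log\log k/\log k$ and $n\omega r^d=(1-2\varepsilon)s$. By Markov's inequality, the centers of balls holding at most $(1-\varepsilon)s$ agents fill a volume of at least $\varepsilon$. We can select $c\varepsilon r^{-d}\ge ck/(\log k)^2$ disjoint balls of this kind. Each is silent with probability at least $(\log k)^4/(2k)$, and (12) gives (i).

For the lower bound in (iii), let $m=\lceil\sigma\rceil$, fix $\varepsilon>0$, and put $n\omega r^d=(1-\varepsilon)\vartheta_m$. Take a maximal family of disjoint balls of radius $r$ that each hold fewer than $m$ agents. Adding $O(1)$ agents near each of them produces an $m$-fold covering, so the family has at least $c\varepsilon n$ members. Each is silent with probability at least $\frac12k^{-(m-1)/s}$. Hence $\mu\to\infty$ in (12).

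For the upper bounds, fix $\varepsilon>0$. In (ii), put $n\omega r^d=(1+\varepsilon)s$ and use a cubic grid of $\lfloor n^{1/d}\rfloor^d$ agents. In (iii), put $n\omega r^d=(1+\varepsilon)\vartheta_m$ and use an $m$-fold covering. Place any spare agents arbitrarily. In both cases $r^{-d}=O(k)$, and every ball of radius $r$ holds at least $(1+c)s$ agents. Every ball of radius $4r$ then holds at least $3s$. A union bound over an $\varepsilon r$-net shows that the covering radius exceeds $(1+\varepsilon)r$ with probability $O(k^{-c})$, and exceeds $(4+\varepsilon)r$ with probability $O(k^{-2})$. Thus $\mathcal H_{n,k}\le(1+\varepsilon+o(1))r$. Let $\varepsilon\to0$. □

Part (ii) applies whenever at least a fixed fraction of the packets is lost. In that regime a grid is optimal to leading order, so any benefit of clustering must appear in lower-order terms.

### 5.2. Stripes outperform even deployments

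Formula (4) explains our strategy. The density of uncovered regions near $x$ grows with the sensor density on the sphere about $x$, and decays exponentially with the mass inside the ball. A wave tuned to a zero in $\mathcal Z$ changes the first quantity by a constant factor and leaves the second unchanged. A slight detuning then moves a bounded amount of mass into the balls where uncovered regions are most numerous. This produces the negative term $-2d\tau G_1$ in (10).

Because the covering radius fluctuates, no single tuning suits all of its values. The gain turns out to be proportional to $d^2$, and the loss to the Gumbel variance $\pi^2/6$.

**Theorem 5.2.** *For every $d\ge2$ there are $c_d>0$, $\eta\in(0,1)$ and integers $N_k$ of order $(k/\log k)^{1/d}$ such that the densities $g_k(x)=1+\eta\cos(2\pi N_kx_1)$ satisfy*
$$k\omega\big(\mathbb ER_k(g_k)\big)^d=L+\gamma-c_d+o(1),$$
*whereas $k\omega(\mathbb ER_k(1))^d=L+\gamma+o(1)$. Moreover, every even sequence of configurations $P_k$ satisfies*
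$$\min_P\mathcal H_{n,k}(P)\le\Big(1-\frac{c_d-o(1)}{d\log k}\Big)\mathcal H_{n,k}(P_k).$$

*Proof.* Since $d^2>\pi^2/6$, (8) allows us to fix $z\in\mathcal Z$ such that
$$D:=\Big(d^2-\frac{\pi^2}6\Big)\Omega(z)^2-d(d-1)\chi(z)>0.\tag{13}$$
Apply Proposition 4.5 with $f=1$, $v=e_1$, $\varphi=0$ and $\rho=r(\gamma-d)$. For $\eta\le1/4$, the density $g_k=1+\eta\psi$ has the stated form. At radius $r(t)$ the detuning is $\tau=t-\gamma+d$.

The bound on $u_\psi$ and (5) give (6), with constants independent of $\eta$. Since $G_0=G_1=G_2=1$, equations (9) and (10) show that $\Phi_{g_k}(r(t))$ converges to
$$\phi_\eta(t)=e^{-t}\Big(1+\frac{\eta^2}4\big(\Omega(z)^2(\tau^2-2d\tau)+d(d-1)\chi(z)\big)+O(\eta^3e^{|t|/2})\Big).$$
Lemma 4.2 and Lemma 4.3(i), (ii) now give
$$k\omega\big(\mathbb ER_k(g_k)\big)^d=L+\gamma+\int_{\mathbb R}\big(e^{-\phi_0(t)}-e^{-\phi_\eta(t)}\big)\,dt+o(1),\tag{14}$$
where $\phi_0(t)=e^{-t}$. The case $\eta=0$ is the formula for the uniform density.

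The integrand in (14) is bounded in absolute value by
$$C\eta^2e^{-t+|t|/2}\exp\big(-ce^{-t-|t|/2}\big),$$
which is $\eta^2$ times an integrable function. By dominated convergence, as $\eta\to0$ the integral divided by $\eta^2/4$ tends to the mean of
$$\Omega(z)^2(\tau^2-2d\tau)+d(d-1)\chi(z)$$
under the Gumbel law for $t$. Under that law, $\tau$ has mean $d$ and second moment $d^2+\pi^2/6$. The limit is therefore $-D$. Fix $\eta>0$ small enough that the integral is negative, and call its value $-c_d$.

Finally, let $P_k$ be even. Since $\Delta_k=o(r(0)/L)$, Lemma 4.3(i), (iii) and Lemma 4.2 give $k\omega\,\mathcal H_{n,k}(P_k)^d\ge L+\gamma-o(1)$. Comparing this with (2) for $f=g_k$ completes the proof. □

**Remarks 5.3.** (i) Among densities with values in $[1/M,M]$, a relative gain of order $1/\log k$ is the largest possible. Indeed, Jensen's inequality gives $\Phi_f\ge M^{-d}\Phi_1$. Proposition 4.1(ii), integrated over $t<0$ as in (7), and Lemma 4.3 then give $k\omega(\mathbb ER_k(f))^d\ge L-C$. For arbitrary configurations with $n\ge k\log k$, Proposition 5.1(i) bounds the relative gain by $O(\log\log k/\log k)$.

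(ii) As a numerical illustration, not used in the proofs, take $d=2$. Then
$$\chi=J_0^2-\tfrac12J_1^2-2\sum_{m\ge2}\frac{(-1)^mJ_m^2}{m^2-1}.$$
At the first zero $z\approx3.83$ of $J_1$, one finds $\Omega(z)^2\approx0.162$ and $\chi(z)\approx0.091$, so $D\approx0.2$. The corresponding stripes have a period of about $1.64$ covering radii. •

The effect is local, so it does not depend on the environment being flat.

**Corollary 5.4.** *Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$ and volume one. There are probability densities $g_k$ on $\mathcal M$ such that, for the covering radius in $\mathcal M$,*
$$\mathbb ER_k(g_k)\le\Big(1-\frac{c_d-o(1)}{d\log k}\Big)\mathbb ER_k(1).$$

*Proof.* Write $r=r(0)$ and $\varepsilon=r^{1/4}=o(1/\log k)$. Partition $Q$ into equal cubes with side $h$ of order $r^{1/2}$. Fix a smooth triangulation of $\mathcal M$, and cut each simplex along a coordinate grid of mesh $\varepsilon$. Apart from a volume $O(\varepsilon)$, the pieces are Euclidean parallelepipeds of bounded eccentricity, up to a metric distortion $1+O(\varepsilon)$. Pack them with cubes of side $h$, and pair as many of these as possible with the cubes of $Q$.

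In either space, call the *seam* the set of points that do not lie at depth at least $20r$ inside a paired cube. The $5r$-neighborhood of the seam has volume $O(\varepsilon)$.

Given a Poisson process on one space, with covering radius $R$, carry its points in paired cubes to the other space. Add independent points with intensity $Kk$ on the $r$-neighborhood of the seam there. For a large constant $K$, a union bound over an $r/4$-net shows that these cover the seam with radius $r/2$, with probability $1-O(k^{-2})$. On that event, if $R\le10r$, the new covering radius satisfies
$$R'\le\max\{r/2,\,(1+C\varepsilon)R\}.\tag{15}$$

First transfer from $Q$ to $\mathcal M$ the striped process of Theorem 5.2, with its intensity multiplied by $1-r^{1/5}$. The new process has total intensity at most $k-k^{2/3}$. With probability $1-O(k^{-2})$, it can therefore be realized inside a sample of $k$ points from its normalized intensity $g_k$. By (15), Lemma 4.2 and Lemma 4.3(i),
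$$k\omega(\mathbb ER_k(g_k))^d\le L+\gamma-c_d+o(1).$$

Next transfer from $\mathcal M$ to $Q$ the uniform process of intensity $k+k^{2/3}$. With probability $1-O(k^{-2})$, it contains a uniform sample of size $k$ and, by a union bound over an $r$-net, has $R\le10r$. The new process has intensity $kf$, with $1-C\varepsilon\le f\le K+2$, and $f=1+O(\varepsilon)$ outside the $r$-neighborhood of the seam. Thus $\Phi_f=(1+o(1))\Phi_1$ uniformly on the range in (6). Lemma 4.2 and (15) give $k\omega(\mathbb ER_k(1))^d\ge L+\gamma-o(1)$ on $\mathcal M$. □

### 5.3. Deployments of bounded contrast do not maximize coverage

When the sensing radius is prescribed, the wave can be tuned to that radius, and the loss due to fluctuations disappears. The argument then applies to every density that is bounded above and below, however irregular it is.

**Theorem 5.5.** *For every $d\ge2$ and $M\ge1$ there is $c\in(0,1)$ such that the following hold for any sequence of radii $r_k>0$.*

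*(i) If $f_k$ are probability densities on $Q$ with values in $[1/M,M]$, there are probability densities $g_k$ with*
$$\mathbb P(R_k(g_k)<r_k)\ge\mathbb P(R_k(f_k)<r_k)^{1-c}-o(1).$$

*(ii) If the configurations $P_k$ have contrast at most $M$, then*
$$\max_P\mathcal C_{n,k}(P,r_k)\ge\mathcal C_{n,k}(P_k,r_k)^{1-c}-o(1).$$

*In particular, if the optimal coverage probability stays in a compact subset of $(0,1)$, no sequence of bounded contrast comes within $o(1)$ of it.*

*Proof.* Write $f=f_k$ and $r=r_k$. In (ii), $f_k$ is the density from Definition 3.1.

At $\ell=(\log k)/(2M)$, formula (4) gives $\Phi_f\to\infty$. At $\ell=2M\log k$, it gives $\Phi_f\to0$. We use Proposition 4.1, Lemma 4.3 and monotonicity in $r$. Below the first value, the right sides of (i) and (ii) are $o(1)$. Above the second, $f$ itself covers with probability $1-o(1)$. Both claims follow in these two cases, using (2). We may thus assume (3) with $b=2M$. The same results then give
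$$\mathbb P(R_k(f)<r)=e^{-\Phi_f(r)}+o(1),\qquad \mathcal C_{n,k}(P_k,r)\le e^{-\Phi_f(r)}+o(1),\tag{16}$$
where Proposition 4.1(iv) absorbs the displacement $\Delta_k$.

By (8), fix $z\in\mathcal Z$ with $\Omega(z)\ne0$ and $d^2M^4|\chi(z)|\le\Omega(z)^2$. Choose the tuning radius so that $\tau=1/M$. The bounds on $f$ give $G_1\ge G_0/M$ and $G_2\le M^2G_0$. The coefficient of $\eta^2/4$ in (10) is therefore at most
$$\frac{\Omega(z)^2}{M^2}\,(1-2d+1)\,G_0\le-\frac{2\,\Omega(z)^2}{M^2}\,G_0 .$$
Since $G_0\ge M^{-d}$, there are $\eta>0$ and $c\in(0,1/2)$, depending only on $d$ and $M$, such that $F\le(1-2c)G_0$ everywhere. By (9), for large $k$ some choice of $v$ and $\varphi$ satisfies
$$\Phi_{f+\eta\psi}(r)\le(1-c)\,\Phi_f(r).$$

The function $g=f+\eta\psi$ is a probability density with values in $[1/(2M),2M]$. Proposition 4.1(iii) and Lemma 4.3 give
$$\mathbb P(R_k(g)<r)\ge e^{-(1-c)\Phi_f(r)}-o(1).$$
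Together with (16) this proves (i), and (2) then gives (ii). □

## 6. Conclusions

On a circle, bunching unreliable sensors never lowers the expected covering radius. We have shown that in every higher dimension it does, for large networks under heavy losses. The improving pattern has the scale of the covering radius, and nothing in the environment favors its position. For the coverage probability on the torus, when that probability stays away from 0 and 1, no fixed bound on the contrast is compatible with optimality.

The gains are of lower order, and three questions remain open. The first is whether the minimizers of $\mathcal H_{n,k}$ must also have unbounded contrast, which we have proved only for $\mathcal C_{n,k}$. The second is where the best relative gain lies between the orders $1/\log k$ and $\log\log k/\log k$. The third is which pattern is optimal.

## References

[1] J. Cortés, Deployment of an unreliable robotic sensor network for spatial estimation, Systems & Control Letters 61 (2012) 41–49.

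[2] P. Frasca, F. Garin, B. Gerencsér, J. M. Hendrickx, Optimal one-dimensional coverage by unreliable sensors, SIAM Journal on Control and Optimization 53 (2015) 3120–3140. Numbering as in arXiv:1404.7711.

[3] L. Flatto, D. J. Newman, Random coverings, Acta Mathematica 138 (1977) 241–264.

[4] P. Hall, Distribution of size, structure and number of vacant regions in a high-intensity mosaic, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 70 (1985) 237–261.

[5] S. Janson, Random coverings in several dimensions, Acta Mathematica 156 (1986) 83–118.

[6] A. Reznikov, E. B. Saff, The covering radius of randomly distributed points on a manifold, International Mathematics Research Notices (2016), arXiv:1504.03029.

[7] M. D. Penrose, Random Euclidean coverage from within, Probability Theory and Related Fields 185 (2023), arXiv:2101.06306.

[8] D. J. Aldous, Covering a compact space by fixed-radius or growing random balls, ALEA 19 (2022), arXiv:2101.12671.

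[9] L. Zalcman, Offbeat integral geometry, American Mathematical Monthly 87 (1980) 161–175.

[10] G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd edn., Cambridge University Press, 1944.

[11] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[12] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Annals of Probability 17 (1989) 9–25.

[13] G. Fejes Tóth, Multiple packing and covering of the plane with circles, Acta Mathematica Academiae Scientiarum Hungaricae 27 (1976) 135–140.
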